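\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{The Optimal Order of the P-spline Penalty:\\ Local Asymptotics When the Order Grows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study P-splines whose penalty order $m$ grows with the sample size $n$. With $h$ the usual bandwidth, their local behavior is governed by $\beta=\lim mh$. The equivalent kernel is a Bessel kernel at the boundary and a sine kernel in the interior, with a cut-off frequency that depends on the location through elliptic integrals. The fixed-order variance formula remains valid only if $\beta=0$, and the limits are those of polynomial regression once $\beta\geq e/4$. For functions analytic in a strip we find the exact exponent of the maximal bias, which is the same in the interior as at the boundary. This determines how to choose $m$. In the limit of a narrow strip, the best order at an endpoint is $\frac14\log n$, while the smallest risk in the interior requires at least $\frac12\log n$.
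\end{abstract}

\section{Introduction}
Consider the regression model
\[
y_i=\mu(x_i)+\epsilon_i,\qquad i=1,\dots,n,
\]
with design points in $[0,1]$ and errors of mean zero and variance $\sigma^2(x_i)$. Let $B_1,\dots,B_c$, $c=K+p$, be the B-splines of degree $p$ with knot spacing $1/K$, where $B_k$ is supported on $[(k-p-1)/K,k/K]$. The P-spline estimator $\hat\mu$ of Eilers and Marx (1996) is the spline $S=\sum_k\theta_kB_k$ that minimizes
\[
\frac1n\sum_{i=1}^n\{y_i-S(x_i)\}^2+\cP(S),\qquad \cP(S)=\frac{\lambda}{K}\sum_{k=m+1}^c(\Delta^m\theta_k)^2 .
\]
Let $F_n$ be the empirical distribution of the design. Then
\[
\hat\mu(x)=\frac1n\sum_{i=1}^nW(x,x_i)y_i,
\]
where $W$ is the reproducing kernel of the spline space with squared norm $\|S\|_n^2=\int S^2dF_n+\cP(S)$.

Put $h=\lambda^{1/(2m)}/K$. Xiao, Li, Apanasovich and Ruppert (2012) showed that, for fixed $m$ and equally spaced data, $\hat\mu$ behaves as a kernel estimator with bandwidth $h$. Its kernel $H_m$ has Fourier transform $(1+\omega^{2m})^{-1}$. The bias is of size $h^{2m}\mu^{(2m)}$ in the interior and $h^m\mu^{(m)}$ at the boundary. These results guide the choice of $\lambda$, $K$ and $p$. They do not settle the choice of $m$, because for a very smooth $\mu$ every increase of $m$ improves both rates. We ask where one should stop, and what the estimator looks like there.

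Let $\mathcal A_\gamma$ be the class of real functions
\[
\mu(x)=\int e^{\ii\omega x}d\Xi(\omega),\qquad \int e^{\gamma|\omega|}d|\Xi|(\omega)\leq1 ,
\]
which are analytic in a strip of half-width $\gamma$. Over this class the largest value of $h^{2m}|\mu^{(2m)}|$ is $\{2mh/(e\gamma)\}^{2m}$, and it is smallest when $mh=\gamma/2$. Thus the fixed-order formulas point to the regime where $mh$ has a positive limit. We shall see that they fail in that regime, and we derive their replacements.

\section{Review of Earlier Theory}
The equivalent kernel of a smoothing spline was found by Silverman (1984), and the boundary bias was analyzed by Rice and Rosenblatt (1983). For P-splines, Li and Ruppert (2008) treated low orders, and Wang {\it et al.}\ (2011) and Xiao {\it et al.}\ (2012) treated general orders. Later, Schwarz and Krivobokova (2016) obtained the interior kernel of penalized splines for any number of knots, and Xiao (2019) obtained $L^2$ and $L^\infty$ rates. The order of the penalty is fixed in all of these papers.

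For analytic functions observed on the whole line, Golubev {\it et al.}\ (1996) found exact minimax risks. Lin and Brown (2004) studied a periodic penalty of infinite order. Neither setting has a boundary. Zhu (2021) obtained minimax rates when the smoothness is large relative to the sample size.

Penalties of large order on an interval have been studied through their lowest eigenvalues. B\"ottcher and Widom (2004) proved that the first Dirichlet eigenvalue of $(-1)^md^{2m}/dx^{2m}$ on $[0,1]$ is asymptotic to $\sqrt{8\pi m}\,(4m/e)^{2m}$; see also Buoso and Freitas (2025). Our threshold $e/4$ is the reciprocal of their constant. Sine and Bessel limits are classical for polynomial projection kernels (Tracy and Widom, 1994; Lubinsky, 2009), which correspond to our case $\beta\geq e/4$. We know of no earlier local limit for $\beta<e/4$, and of no sharp result on the choice of $m$.

Our method borrows several ideas. Extremal potentials are used as in Widom (1964) and Saff and Totik (1997). Gaussian wave packets come from microlocal analysis (Martinez, 2002), and correcting a cut-off by H\"ormander's estimate is a standard device for Bergman kernels. The combination of elliptic integrals in $\Gamma_\beta$ below also occurs in Douglas and Kazakov (1993).

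Section~\ref{sec:main} states the results. Section~\ref{sec:prelim} finds the frequencies that the smoother passes at a given point. Section~\ref{sec:asym} derives the kernels and limit distributions, and Section~\ref{sec:bias} treats the bias and the optimal order. An example, a discussion and the technical lemmas follow.

\section{Main Results}\label{sec:main}
Let $\sK,\sE$ be the complete elliptic integrals of modulus $\kappa$, and let $\sK',\sE'$ be those of modulus $\kappa'=(1-\kappa^2)^{1/2}$. By Lemma~\ref{lem:ell}, the function
\[
T(\kappa)=\frac{4\sK\sqrt\kappa}{\pi}\exp\left[\frac{\sK}{\pi}\left\{(1+\kappa^2)\sK'-2\sE'\right\}\right]
\]
increases from $T(0)=4/e$ to $\infty$ on $[0,1)$.

\begin{defi}
If $0<\beta<e/4$, let $\kappa$ solve $T(\kappa)=1/\beta$. If $\beta\geq e/4$, let $\kappa=0$. Put
\[
b=\frac{4\beta\sK}{\pi},\qquad a=\kappa b,\qquad \alpha^2=b^2\Big(1-\frac{\sE}{\sK}\Big),\qquad q(t)=\frac{t^2-\alpha^2}{|(t^2-a^2)(t^2-b^2)|^{1/2}}.
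\]
The cut-off frequency $\Omega_\beta(x)$ is the solution $\omega\geq b$ of
\[
X(\omega):=\frac1{2\omega}\int_b^\omega q(t)\,dt=\left|x-\tfrac12\right| ,
\]
and the boundary constant is $\Gamma_\beta=b(2\sE-\kappa'^2\sK)/\pi$. Define $U(\omega)=0$ for $\omega\geq b$ and
\begin{equation}\label{eq:Ureal}
U(\omega)=-\frac12\int_{\max(a,\omega)}^bq(t)\log(t/\omega)\,dt,\qquad 0<\omega<b.
\end{equation}
The bias exponent is $\cE=\cE_\gamma(\beta)=\min_{\omega>0}\{\gamma\omega-U(\omega)\}$. For $\beta=0$ we set $\Omega_0\equiv1$ and $\Gamma_0=2/\pi$.
\end{defi}

Proposition~\ref{prop:U} shows that $\Omega_\beta(x)$ is well defined for $0<x<1$, and that it exceeds $1$ when $\beta>0$. The following conditions are assumed throughout.
\begin{enumerate}
\item The degree $p\geq0$ is fixed, $m\to\infty$, and $mh\to\beta\in[0,\infty)$.
\item There is a distribution $F$ with a continuous positive density $f$ on $[0,1]$ such that $D_n=\sup|F_n-F|$ satisfies $(K^{-1}+D_n)m/h\to0$.
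\item The errors are independent and have uniformly bounded moments of some order above $2$. The function $\sigma^2$ is continuous and positive.
\end{enumerate}
Irregularly spaced data are allowed, and no binning is needed.

\begin{thm}\label{thm:int}
Let $x_n\to x\in(0,1)$. Locally uniformly in $(s,t)\in\mathbb R^2$,
\[
hW(x_n+hs,x_n+ht)\to\frac1{f(x)}\,\frac{\sin\{\Omega_\beta(x)(s-t)\}}{\pi(s-t)}.
\]
Moreover, with convergence of the variance,
\[
(nh)^{1/2}\{\hat\mu(x_n)-{\rm E}\hat\mu(x_n)\}\Rightarrow N\left\{0,\frac{\sigma^2(x)\Omega_\beta(x)}{\pi f(x)}\right\}.
\]
\end{thm}

\begin{rem}
For a uniform design the fixed-order variance is $\sigma^2(x)(nh)^{-1}\int H_m^2$, and $\int H_m^2\to1/\pi$. This formula is therefore correct if $\beta=0$. If $\beta>0$, it is too small at every interior point, by the factor $\Omega_\beta(x)$.
\end{rem}

\begin{thm}\label{thm:bd}
Let $J_0$ be the Bessel function of order zero, and put
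\[
\mathcal J(s,t)=\int_0^{\Gamma_\beta}J_0(2\sqrt{us})J_0(2\sqrt{ut})\,du.
\]
Then $(h/m)W(hs/m,ht/m)\to\mathcal J(s,t)/f(0)$ locally uniformly in $s,t\geq0$. If $mx_n/h\to s$, then, with convergence of the variance,
\[
(nh/m)^{1/2}\{\hat\mu(x_n)-{\rm E}\hat\mu(x_n)\}\Rightarrow N\left\{0,\sigma^2(0)\mathcal J(s,s)/f(0)\right\}.
\]
\end{thm}

Note that $\mathcal J(0,0)=\Gamma_\beta$. The right endpoint is treated symmetrically.

\begin{thm}\label{thm:bias}
Suppose that $\beta>0$, $h\log n\to\tau\in(0,\infty)$, and $K^{2p+2}\geq n^{1+\delta}$ for some $\delta>0$. Fix $x\in[0,1)$ and let $\mathcal B_n(x)=\sup_{\mu\in\mathcal A_\gamma}|{\rm E}\hat\mu(x)-\mu(x)|$.
\begin{enumerate}
\item[(a)] If $\tau<2\cE$, then $\mathcal B_n(x)=o(n^{-1/2})$. Hence the normal limits above hold for $\hat\mu(x)-\mu(x)$.
\item[(b)] If $\tau>2\cE$, then $\mathcal B_n(x)=n^{-\cE/\tau+o(1)}$. Hence the squared bias exceeds the variance by a power of $n$.
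\end{enumerate}
\end{thm}

\begin{rem}
The exponent does not depend on $x$. If $\beta\leq a\gamma$, then $\cE=\beta\log(e\gamma/\beta)$, and the bias in (b) is $e^{o(m)}h^m\sup_{\mathcal A_\gamma}|\mu^{(m)}|$. Thus a bias of the size that a fixed order produces only at the boundary now occurs over the whole interval.
\end{rem}

We can now optimize the maximal mean squared error over $\mathcal A_\gamma$. Measure it in units of $\sigma^2(x)(\log n)/\{nf(x)\}$ at an interior point, and of $\sigma^2(0)(\log n)^2/\{nf(0)\}$ at $0$. By the three theorems, for a given $\beta>0$ the infimum of the limiting risk is approached as $\tau\uparrow2\cE$. The two infima, and the corresponding limit $\nu$ of $m/\log n$, are
\begin{equation}\label{eq:risk}
\cR_x=\frac{\Omega_\beta(x)}{2\pi\cE_\gamma(\beta)},\qquad \cR_0=\frac{\beta\Gamma_\beta}{4\cE_\gamma(\beta)^2},\qquad \nu=\frac{\beta}{2\cE_\gamma(\beta)}.
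\end{equation}
For each $\gamma$, choosing the order thus amounts to minimizing an explicit function of $\beta$. For a narrow strip the answer has a closed form.

\begin{thm}\label{thm:order}
Let $x\in(0,1)$. For all $\beta,\gamma>0$ we have $\cR_x\geq1/(2\pi\gamma)$. Now let $\gamma\to0$, and let $\beta$ vary with $\gamma$ so that $\nu\to\nu_0\in[0,\infty]$. Every $\nu_0\in(0,\infty)$ can occur, and in that case
\[
2\pi\gamma\cR_x\to\Theta(\nu_0),\qquad 2\pi\gamma\cR_0\to2\nu_0\Theta(\nu_0),\qquad
\Theta(\nu)=\begin{cases}2\nu e^{1/(2\nu)-1},&\nu\leq1/2,\\ 1,&\nu\geq1/2.\end{cases}
\]
If $\nu_0$ is $0$ or $\infty$, then $\gamma\cR_0\to\infty$. Consequently $\inf_{\beta>0}\cR_0\sim e/(8\pi\gamma)$, and this value is attained asymptotically if and only if $\nu\to1/4$.
\end{thm}

\begin{rem}
No order is best everywhere. The order $\frac14\log n$ is best at the endpoints but inflates the interior risk by the factor $e/2$. The order $\frac12\log n$ is the smallest that reaches the interior bound, and it inflates the endpoint risk by the factor $4/e$.
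\end{rem}

\section{Preliminary Derivation}\label{sec:prelim}
We first study a continuous version of the smoother. Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and let $\cH$ be the Sobolev space $H^m[0,1]$ with
\[
\|u\|_\cH^2=\|u\|^2+h^{2m}\|u^{(m)}\|^2 .
\]
Let $G(x,y)=G_x(y)$ be its reproducing kernel, and let $G$ also denote the integral operator. Then $0\leq G\leq1$, the function $G\phi$ minimizes $\|\phi-u\|^2+h^{2m}\|u^{(m)}\|^2$, and
\begin{equation}\label{eq:dual}
\langle\phi,G\phi\rangle^{1/2}=\|G\phi\|_\cH=\sup\{|\langle\phi,u\rangle|:\|u\|_\cH\leq1\}.
\end{equation}
Constants $C$ do not depend on $n$. A quantity is exponentially small if it is $O(e^{-\delta m})$ for some $\delta>0$. In this section $\beta>0$, and we write $z=t+\ii\eta$.

\subsection{Derivation of $U$}
Let $\Sigma=\{t\in\mathbb R:|t|\geq b\}\cup[-a,a]$, the last interval being omitted if $\kappa=0$.

\begin{prop}\label{prop:U}
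We have $a<1<b$. The function $U$ extends to $\mathbb C$, symmetrically in both axes, with the following properties.
\begin{enumerate}
\item[(a)] $U_0=U-\beta\log|z|$ is subharmonic on $\mathbb C$, harmonic off $\Sigma$, and $C^1$ on the closed upper half-plane. Also $U=|\eta|/2+O(1/|z|)$ at infinity.
\item[(b)] $U\leq|\eta|/2+\beta\min(0,\log|z|)$, with equality on $\Sigma$. Also $U<0$ on $(-b,b)$.
\item[(c)] $\partial_\eta U(t+\ii0)=X(|t|)$ for $|t|\geq b$, and $X$ increases strictly from $0$ to $1/2$.
\item[(d)] $\int_0^1\Omega_\beta(x)\,dx=\pi(\beta+\Gamma_\beta)/2$ and $\int_{-b}^bU(t)\,dt=-\pi\beta\Gamma_\beta$.
\end{enumerate}
\end{prop}

{\it Proof of Proposition~\ref{prop:U}:} In the upper half-plane let $r(z)=\{(z^2-a^2)(z^2-b^2)\}^{1/2}$, with $r(z)\sim z^2$ at infinity. Define
\[
\Phi(z)=\beta-\frac{\ii}2\int_0^z\frac{w^2-\alpha^2}{r(w)}\,dw,\qquad U(z)={\rm Re}\int_b^z\frac{\Phi(w)}{w}\,dw,
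\]
and put $U(\bar z)=U(z)$. Since $\Phi$ is real on the imaginary axis, $\Phi(-\bar z)=\overline{\Phi(z)}$ and $U(-\bar z)=U(z)$.

The boundary values of $r/|r|$ on $(0,a)$, $(a,b)$ and $(b,\infty)$ are $-1$, $\ii$ and $1$. Lemma~\ref{lem:ell} gives $\int_0^aq=0$ and $\int_a^bq=2\beta$. Hence on these three intervals $\Phi(t)$ equals, respectively,
\begin{equation}\label{eq:Phi}
\beta+\frac{\ii}2\int_0^tq,\qquad \frac12\int_t^bq,\qquad -\ii tX(t).
\end{equation}
Because $\partial_tU-\ii\partial_\eta U=\Phi/z$, the function $U$ agrees with (\ref{eq:Ureal}), and its normal derivative is as stated in (c).

The function $(\Phi-\beta)/z$ is continuous up to the real axis, so $U_0$ is $C^1$ there. Its normal derivative $-{\rm Im}\,\Phi(t)/t$ vanishes off $\Sigma$. It is nonnegative on $\Sigma$, since on $(0,a)$ the function $q$ is first negative, then positive, and has integral zero. So $U_0$ is subharmonic, and harmonic off $\Sigma$.

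We have $(a^2+b^2)/2-\alpha^2=2\beta\Gamma_\beta$, and therefore
\begin{equation}\label{eq:inf}
\Phi(z)=-\ii z/2+\ii\beta\Gamma_\beta/z+O(|z|^{-3}).
\end{equation}
There is no constant term, as $\Phi$ is imaginary on $(b,\infty)$ and real on the imaginary axis. Integrating, and using $U=0$ on $(b,\infty)$, completes (a).

By (\ref{eq:Phi}), $U_0$ is constant on $[0,a]$ and nonincreasing on $[0,\infty)$. By Lemma~\ref{lem:ell},
\[
U_0(0)=-\tfrac12\int_a^bq(t)\log t\,dt=-\beta\log\{\beta T(\kappa)\}\leq0,
\]
with equality if $\kappa>0$. As $q>0$ on $(a,b)$, equality forces $a<1<b$. If $\kappa=0$, then $a=0$ and $b=2\beta>1$. The functions $U-\eta/2$ and $U_0-\eta/2$ are harmonic and bounded above in the upper half-plane, and nonpositive on $\mathbb R$. The maximum principle now gives (b).

Since $\alpha\leq a$, the function $q$ decreases on $(b,\infty)$. The function $2\omega^2X'(\omega)=\omega q(\omega)-\int_b^\omega q$ has derivative $\omega q'(\omega)<0$, and it tends to $0$ by (\ref{eq:inf}). So it is positive. Also $X\to1/2$ by (\ref{eq:inf}), which proves (c).

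For (d), integrate $(\Phi-\beta)^2/z$ around the upper half-disc of radius $R$ and take imaginary parts. By (\ref{eq:Phi}) the diameter contributes $4\beta\int_b^RX$. By (\ref{eq:inf}) the arc contributes $-2\beta R+\pi\beta(\beta+\Gamma_\beta)+o(1)$. The sum is zero, and $\int_0^1\Omega_\beta=\lim(R-2\int_b^RX)$, so the first formula follows. Finally, (\ref{eq:Ureal}) gives $\int_{-b}^bU=-\int_a^btq(t)\,dt=-(\pi/2)\{(a^2+b^2)/2-\alpha^2\}$. \qed

\subsection{Derivation of the Pass Band}
Let $x_n\to x\in(0,1)$, $\xi_n=x_n-1/2$ and $\xi=x-1/2$. For $\eps\sim h$, define the Fourier transform of a measure or function $v$, and a wave packet at $x_n$, by
\[
\hat v(z)=\int e^{-\ii z(y-1/2)/\eps}\,dv(y),\qquad e_\omega(y)=\exp\left[\{\ii\omega(y-x_n)-(y-x_n)^2/2\}/\eps\right].
\]
Then $\hat e_\omega(z)=(2\pi\eps)^{1/2}\exp[-\{\ii z\xi_n+(z-\omega)^2/2\}/\eps]$. Note that $(h/\eps)^m=e^{o(m)}$.

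\begin{prop}\label{prop:pass}
Take $\eps=\beta/m$. Let $v=v_n$ be complex measures on $[0,1]$ such that
\begin{equation}\label{eq:res}
\Big|\int u\,dv\Big|\leq e^{o(m)}\min\{\sup|u|,\ h^m\|u^{(m)}\|\}\quad\mbox{for all smooth }u.
\end{equation}
\begin{enumerate}
\item[(a)] $\eps\log|\hat v|\leq U+o(1)$ uniformly on $\mathbb C$.
\item[(b)] $\int\bar e_\omega\,dv$ is exponentially small, locally uniformly in $|\omega|<\Omega_\beta(x)$.
\item[(c)] Suppose also that $\eps\log|\hat v|\leq U-\delta$ on a fixed real interval $I_0$, with $\delta>0$. Then the conclusion of (b) holds on a neighborhood of $\omega=\Omega_\beta(x)$ as well.
\end{enumerate}
\end{prop}

{\it Proof of Proposition~\ref{prop:pass}:} By (\ref{eq:res}), $|\hat v(z)|\leq e^{o(m)}\min(1,|z|^m)e^{|\eta|/(2\eps)}$. Hence
\[
\eps\log|\hat v|-U=\eps\log|z^{-m}\hat v|-U_0
\]
is subharmonic off $\Sigma$, bounded above, and at most $o(1)$ on $\Sigma$. The maximum principle gives (a).

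For the rest assume $\xi\geq0$; otherwise use the lower half-plane. Suppose that $\eps\log|\hat v|\leq V+o(1)$ in the upper half-plane, where $V\leq\eta/2$. Suppose further that for an open interval $I$ and some $\delta_1>0$,
\begin{equation}\label{eq:slope}
V(t+\ii\eta)\leq(\xi-\delta_1)\eta\qquad\mbox{for $t\in I$ and all small $\eta>0$.}
\end{equation}
Along any horizontal line,
\[
\int\bar e_\omega\,dv=(2\pi\eps)^{-1/2}\int\hat v(z)\exp\left[\{\ii z\xi_n-(z-\omega)^2/2\}/\eps\right]dz .
\]
Up to $o(1)$, $\eps$ times the logarithm of the modulus of the integrand is at most $-\delta_1\eta+\eta^2/2$ for $t\in I$, and at most $\eta/2+\eta^2/2-(t-\omega)^2/2$ otherwise. Taking $\eta$ small and fixed shows that the integral is exponentially small, locally uniformly in $\omega\in I$.

For (b), take $V=U$ and $I=(-\omega_1,\omega_1)$ with $\omega_1<\Omega_\beta(x)$. Near a point of $(-b,b)$, $U$ lies below a negative constant. Near a point with $b\leq|t|\leq\omega_1$, $U$ is nonpositive on the axis and $\partial_\eta U$ is close to $X(|t|)<\xi$. So (\ref{eq:slope}) follows by compactness.

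For (c), let $\varpi$ be the harmonic measure of $I_0$ in the upper half-plane. The maximum principle allows us to take $V=U-\delta\varpi$. Near the point $\Omega_\beta(x)$ we have $\varpi\geq\eta/C$, while $\partial_\eta U$ is close to $\xi$. So (\ref{eq:slope}) holds on a neighborhood of that point. \qed

\subsection{Derivation of the Stop Band}
\begin{prop}\label{prop:stop}
Take $\eps=\beta/(m+3)$. Then $\|Ge_\omega\|_\cH$ is exponentially small, locally uniformly in $|\omega|>\Omega_\beta(x)$.
\end{prop}

{\it Proof of Proposition~\ref{prop:stop}:} Since $X(|\omega|)>|\xi|$, there is a $\delta>0$, locally uniform in $\omega$, such that $|t|\geq b$ and $U\geq(|\xi|+3\delta)|\eta|$ on the disc $|z-\omega|\leq2\delta$. On this disc, for large $n$,
\[
\eps\log|\hat e_\omega(z)|\leq\xi_n\eta+\eta^2-|z-\omega|^2/2\leq U(z)-|z-\omega|^2/2 .
\]
Let $\chi$ be a smooth cut-off supported in the disc and equal to $1$ for $|z-\omega|\leq\delta$. Then $k=z^3\hat e_\omega\bar\partial\chi$ satisfies $|k|\leq Ce^{(U-\delta^2/2)/\eps}$. Because $2U/\eps$ is subharmonic on $\mathbb C$, Theorem 4.4.2 of H\"ormander (1990) provides a solution of $\bar\partial Z=k$ with
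\[
\int_{\mathbb C}|Z|^2e^{-2U/\eps}(1+|z|^2)^{-2}\leq\int_{\mathbb C}|k|^2e^{-2U/\eps}\leq Ce^{-\delta^2/\eps}.
\]
The solution is smooth, and it is holomorphic near $0$. By Proposition~\ref{prop:U}(b), $e^{-2U/\eps}\geq e^{-|\eta|/\eps}\max(1,|z|^{-2m-6})$. So $Z$ vanishes at $0$ to order $m+3$.

On the disc $D$ with center $z$ and radius $\eps$, the Cauchy--Pompeiu formula gives, for any smooth $Y$,
\[
|Y(z)|\leq C\eps^{-1}\|Y\|_{L^2(D)}+C\eps\sup_D|\bar\partial Y|.
\]
Apply this to $Y=Z$ when $|z|\geq1$, and to $Y=z^{-m-3}Z$ when $|z|\leq1$. We obtain
\[
|z^{-3}Z(z)|+|z^{-m-3}Z(z)|\leq C\eps^{-1}(1+|z|)^{-1}e^{(|\eta|-\delta^2)/(2\eps)}.
\]
Hence $\Psi=z^{-m}(\chi\hat e_\omega-z^{-3}Z)$ is entire, of exponential type at most $1/(2\eps)$. Both $z^m\Psi-\hat e_\omega$ and $\Psi$ are exponentially small in $L^2(\mathbb R)$; for $\Psi$ we use $|z|\geq b>1$ on the support of $\chi$.

By the Paley--Wiener theorem, $\Psi=\hat w$ for some $w\in H^m(\mathbb R)$ supported in $[0,1]$. Both $w$ and $e_\omega-(-\ii\eps)^mw^{(m)}$ are exponentially small in $L^2$. If $\|u\|_\cH\leq1$, integration by parts gives
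\[
|\langle e_\omega,u\rangle|\leq\|e_\omega-(-\ii\eps)^mw^{(m)}\|+(\eps/h)^m\|w\| .
\]
The result follows from (\ref{eq:dual}). \qed

\section{Derivation of Asymptotics}\label{sec:asym}
We find the limits of $G$ and then transfer them to $W$. The case $\beta=0$ is now included.

\subsection{The Case $x\in(0,1)$}
\begin{prop}\label{prop:int}
If $x_n\to x\in(0,1)$, then locally uniformly
\[
hG(x_n+hs,x_n+ht)\to\sin\{\Omega_\beta(x)(s-t)\}/\{\pi(s-t)\}.
\]
\end{prop}

{\it Proof of Proposition~\ref{prop:int}:} The rescaled kernels, extended by zero, define contractions $\tilde G$ of $L^2(\mathbb R)$. By Lemma~\ref{lem:markov} they are uniformly bounded and uniformly Lipschitz on compact sets. So it suffices to show that $\tilde G$ converges strongly to the projection onto the frequencies $|\omega|<\Omega_\beta(x)$. By density we need only test on $\psi(s)=\int\varphi(\omega)e^{\ii\omega s}d\omega$, where $\varphi$ is smooth and compactly supported either in $|\omega|<\Omega_\beta(x)$ or in $|\omega|>\Omega_\beta(x)$.

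Let $\beta>0$. If $\|\phi\|\leq1$, then $dv=(\phi-G\phi)\,dy$ satisfies (\ref{eq:res}) with constant $1$, because $\int u\,dv=h^{2m}\int u^{(m)}(G\phi)^{(m)}$. Taking the supremum over $\phi$ in Proposition~\ref{prop:pass}(b), we see that $\|e_\omega-Ge_\omega\|$ is exponentially small for $|\omega|<\Omega_\beta(x)$. For either choice of $\eps$,
\begin{equation}\label{eq:super}
\int\varphi(\omega)e_\omega(x_n+hs)\,d\omega=\psi(hs/\eps)e^{-h^2s^2/(2\eps)}\to\psi(s)\quad\mbox{in }H^1(\mathbb R).
\end{equation}
Hence $\tilde G\psi\to\psi$ for the first kind of $\psi$. For the second kind, $\tilde G\psi\to0$ by Proposition~\ref{prop:stop}.

Let $\beta=0$, and put $\phi(y)=h^{-1/2}\psi\{(y-x_n)/h\}$. For the first kind, $\|\phi-G\phi\|\leq h^m\|\phi^{(m)}\|\to0$. For the second kind, choose $\beta'>0$ so small that $\varphi$ is supported in $|\omega|>\Omega_{\beta'}(1/2)$. This is possible because $\Omega_{\beta'}(1/2)=b<1/\kappa$, and $\kappa\to1$ as $\beta'\to0$. Let $G^I$ be the operator defined like $G$ on the interval $I$ with center $x_n$ and length $mh/\beta'$. By (\ref{eq:dual}),
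\[
\|G\phi\|\leq\langle\phi,G^I\phi\rangle^{1/2}+\|\phi\|_{L^2(I^c)}.
\]
The last term tends to $0$. So does the other one, since rescaling $I$ to unit length gives the case already proved, with parameter $\beta'$. \qed

\subsection{The Boundary Case}
\begin{prop}\label{prop:bd}
With $\ell=h/m$, we have $\ell G(\ell s,\ell t)\to\mathcal J(s,t)$ locally uniformly in $s,t\geq0$. The function $g=\mathcal J(0,\cdot)$ satisfies
\begin{equation}\label{eq:lap}
1-\int_0^\infty e^{-\zeta s}g(s)\,ds=e^{-\Gamma_\beta/\zeta},\qquad{\rm Re}\,\zeta>0.
\end{equation}
\end{prop}

{\it Proof of Proposition~\ref{prop:bd}:} By Lemma~\ref{lem:markov} the rescaled kernels are uniformly bounded and uniformly Lipschitz. Let $G_\infty$ be a subsequential limit, and put $g=G_\infty(0,\cdot)$. The same lemma gives $G_\infty(s,s)\leq Cs^{-1/2}$. We identify $g$ from three facts.

First, $g(0)=\Gamma_\beta$. Indeed, $hG(x,x)\leq C\{x(1-x)\}^{-1/2}$. So Lemma~\ref{lem:exact}(a), Proposition~\ref{prop:int} and dominated convergence give
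\[
\ell G(0,0)=2h\int_0^1G(x,x)\,dx-mh\to\frac2\pi\int_0^1\Omega_\beta(x)\,dx-\beta .
\]
The limit equals $\Gamma_\beta$, by Proposition~\ref{prop:U}(d) if $\beta>0$ and by definition if $\beta=0$.

Second, $g$ equals its own autocorrelation. Since $\|G_0\|^2\leq G(0,0)$, Fatou's lemma gives $g\in L^2$. Integrating Lemma~\ref{lem:exact}(b) along the diagonal gives
\[
\int_0^{1/2}G_1^2=G(\tfrac12,\tfrac12)-G(0,0)+\int_0^{1/2}G_0^2\leq C/h=o(1/\ell).
\]
Thus the term of Lemma~\ref{lem:exact}(b) that comes from the far endpoint vanishes in the limit, and
\begin{equation}\label{eq:disp}
G_\infty(s,t)-G_\infty(s+R,t+R)=\int_0^Rg(s+u)g(t+u)\,du .
\end{equation}
Taking $t=0$ and $R\to\infty$, we get $g(s)=\int_0^\infty g(s+u)g(u)\,du$.

Third, $g$ is entire. By Lemma~\ref{lem:markov}(c), the function $\ell G(0,\ell s)$ is within $o(1)$ of a polynomial of degree at most $4m$ on $[0,m^2/\bar\beta]$. By V.~Markov's inequality, a polynomial of degree $N$ bounded by $1$ on an interval of length $L$ has $j$th derivative at most $(2N^2/L)^j/j!$ there. Hence $|g^{(j)}|\leq C^{j+1}/j!$ on $[0,\infty)$.

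It follows that the left side of (\ref{eq:lap}) equals $A(1/\zeta)$, where
\[
A(w)=1-\sum_{j\geq0}g^{(j)}(0)w^{j+1}
\]
is entire of exponential type. The Fourier transform of the autocorrelation identity reads $|1-A|^2=2\,{\rm Re}(1-A)$ on the imaginary axis. So $|A|=1$ there, and $A(w)A(-w)\equiv1$. Thus $A$ has no zeros, and Hadamard's theorem gives $A(w)=e^{-\Gamma_\beta w}$. This is (\ref{eq:lap}), and it shows that $g=g_{\Gamma_\beta}$, where
\[
g_u(s)=\sum_{j\geq0}\frac{(-s)^ju^{j+1}}{j!\,(j+1)!}.
\]
From the series, $\partial_ug_u(s)=J_0(2\sqrt{us})$ and $\partial_sJ_0(2\sqrt{us})=-g_u(s)$. Therefore $\mathcal J$ equals $g$ on both axes, and $(\partial_s+\partial_t)\mathcal J=-g(s)g(t)$. Comparison with (\ref{eq:disp}) gives $G_\infty=\mathcal J$. \qed

\subsection{Passage to P-splines}
We treat the two cases together. In the interior, let $\ell=h$, let $\cK$ be the sine kernel, and put $s=0$. At the boundary, let $\ell=h/m$, $\cK=\mathcal J$, $s=\lim x_n/\ell$ and $x=0$. In both cases $\int\cK(s,t)^2dt=\cK(s,s)$, by Plancherel's theorem for the Fourier or the Hankel transform. Also $\ell\|G_{x_n}\|_\cH^2=\ell G(x_n,x_n)\to\cK(s,s)$. Fatou's lemma then shows that
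\begin{equation}\label{eq:conc}
\mbox{the rescaled $G_{x_n}$ tends to $\cK(s,\cdot)$ in $L^2$,}\qquad h^m\|G_{x_n}^{(m)}\|=o(\ell^{-1/2}).
\end{equation}
Define
\[
Qu=\sum_{k=1}^cu(k/c)B_k,\qquad \|u\|_*=\|u\|+(h/m)\|u'\| ,
\]
and write $\|\cdot\|_{F_n}$ for the norm of $L^2(F_n)$. By Lemma~\ref{lem:markov}(b), $\|u\|_*\leq C\|u\|_\cH$.

{\it Proof of Theorems~\ref{thm:int} and~\ref{thm:bd}:} Write a spline as $S=Qu+S_0$, as in Lemma~\ref{lem:lift}. Lemmas~\ref{lem:Q} and~\ref{lem:lift} give
\[
\|S-u\|_{F_n}=o(\|u\|_\cH+\|S\|_n),\qquad \|u\|\leq C\|u\|_{F_n}+o(\|u\|_\cH).
\]
Together with $h^m\|u^{(m)}\|\leq C\|S\|_n$, these imply $\|u\|_\cH\leq C\|S\|_n$. In particular $\|\cdot\|_n$ is a norm for large $n$.

Now let $\|S\|_n\leq1$. Near $x$, Lemma~\ref{lem:markov}(a) gives $|u|\leq C\ell^{-1/2}$ and $|u'|\leq C\ell^{-3/2}$. Since $K\ell\to\infty$ and $\sup|S_0|=o(h^{-1/2})$,
\begin{equation}\label{eq:point}
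|S-u|=o(\ell^{-1/2}),\qquad |S|\leq C\ell^{-1/2}\qquad\mbox{near }x.
\end{equation}
Let $\approx$ denote equality up to $o(\ell^{-1/2})$, uniformly in $S$. By (\ref{eq:conc}), Lemma~\ref{lem:Q}, the reproducing property and (\ref{eq:point}),
\[
\langle S,QG_{x_n}\rangle_n\approx\int uG_{x_n}dF_n\approx\int uG_{x_n}dF\approx f(x)\int_0^1uG_{x_n}\approx f(x)u(x_n)\approx f(x)S(x_n).
\]
Therefore $W_{x_n}=W(x_n,\cdot)$ satisfies
\begin{equation}\label{eq:WG}
\|W_{x_n}-QG_{x_n}/f(x)\|_n=o(\ell^{-1/2}),\qquad \|W_{x_n}-G_{x_n}/f(x)\|_{F_n}=o(\ell^{-1/2}).
\end{equation}
By the first relation and (\ref{eq:point}), $W_{x_n}-G_{x_n}/f(x)=o(1/\ell)$ uniformly near $x$. The sequence $x_n$ was arbitrary, so the kernel limits follow from Propositions~\ref{prop:int} and~\ref{prop:bd}.

For $\varphi\in C^1[0,1]$, Lemma~\ref{lem:Q} and (\ref{eq:conc}) give $\ell\int G_{x_n}^2\varphi\,dF_n\to\varphi(x)f(x)\cK(s,s)$. By uniform approximation this holds for $\varphi=\sigma^2$. Then (\ref{eq:WG}) gives
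\[
n\ell\,{\rm var}\,\hat\mu(x_n)=\ell\int W_{x_n}^2\sigma^2dF_n\to\sigma^2(x)\cK(s,s)/f(x).
\]
Finally,
\[
\frac{\ell}{n}\max_iW(x_n,x_i)^2\leq2\ell\,\|W_{x_n}-G_{x_n}/f(x)\|_{F_n}^2+\frac{C\ell}{n}\sup G_{x_n}^2\leq o(1)+\frac{Cm}{nh}.
\]
This tends to $0$ because $D_n\geq1/(2n)$. So Lyapunov's condition holds. \qed

\section{The Bias and the Optimal Order}\label{sec:bias}
The upper bound for the bias comes from Proposition~\ref{prop:pass}(a). For the lower bound we show that a smaller bias would contradict the limit kernels just found.

{\it Proof of Theorem~\ref{thm:bias}:} Take $x_n=x$ and $\eps=\beta/m$, so that $1/\eps\sim(\log n)/\tau$. Define a real measure $v$ on the points $k/c$ by
\[
\int u\,dv=Qu(x)-\int W_x\,Qu\,dF_n=\cP(W_x,Qu),
\]
where $\cP(\cdot,\cdot)$ is the bilinear form of the penalty. Since $\|W_x\|_n\leq C\ell^{-1/2}\leq Cm$, Lemma~\ref{lem:Q} shows that $v$ satisfies (\ref{eq:res}).

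For $|\omega|\leq K$,
\[
\sum_ke^{\ii\omega k/K}B_k(y)=N_\omega e^{\ii\omega y}+O\{(|\omega|/K)^{p+1}\},\qquad 1/C\leq|N_\omega|\leq1,
\]
uniformly on $[0,1]$. This is clear for $p=0$. For $p\geq1$ it follows from Poisson summation, because the Fourier transform of the cardinal B-spline has modulus $|2\sin(t/2)/t|^{p+1}$. The bias for $e^{\ii\omega y}$ is $O(m)$ for every $\omega$, and $\mathcal A_\gamma$ contains $e^{-\gamma|\omega|}\cos\omega y$ and $e^{-\gamma|\omega|}\sin\omega y$. Hence, up to an additive error $O(mK^{-p-1})=o(n^{-1/2})$, $\mathcal B_n(x)$ lies between two positive constant multiples of
\[
M_n=\sup_{0\leq\omega\leq K}e^{-\gamma\omega}|\hat v(\eps c\omega/K)|.
\]
Both assertions will follow from $\eps\log M_n\to-\cE$.

Proposition~\ref{prop:pass}(a) gives $\limsup\eps\log M_n\leq-\cE$. Suppose that $\eps\log M_n\leq-\cE-3\delta$ along a subsequence, for some $\delta>0$. The minimum defining $\cE$ is attained in $(0,b)$, because $U'(0+)=\infty$ and $U'(b)=0$. On an interval $I_0\subset(0,b)$ around the minimizer we then have
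\begin{equation}\label{eq:gain}
\eps\log|\hat v|\leq U-\delta .
\end{equation}

To refute (\ref{eq:gain}) we need the limit of $v$. For $\phi\in H^1(\mathbb R)$ put $\phi_n(y)=\phi\{(y-x)/\ell\}$. Then $\|\phi_n\|_*\leq C\ell^{1/2}\|\phi\|_{H^1}$ and $|Q\phi_n(x)-\phi(0)|\leq C(K\ell)^{-1/2}\|\phi\|_{H^1}$. By Lemma~\ref{lem:Q}, (\ref{eq:conc}) and (\ref{eq:WG}), uniformly in $\phi$,
\begin{equation}\label{eq:vlim}
\int\phi_n\,dv=\phi(0)-\int\cK(0,t)\phi(t)\,dt+o(1)\|\phi\|_{H^1}.
\end{equation}

Let $0<x<1$. Choose $\varphi$ in (\ref{eq:super}) with integral $1$, supported just above $\Omega_\beta(x)$. By (\ref{eq:gain}) and Proposition~\ref{prop:pass}(c), $\iint\overline{\varphi(\omega)e_\omega}\,dv\,d\omega\to0$. But $\cK(0,\cdot)$ is orthogonal to $\psi$, so by (\ref{eq:vlim}) the limit is $\overline{\psi(0)}=1$. This is a contradiction.

Let $x=0$. We use Jensen's inequality, as in Szeg\H o's prediction theorem. The function $A_n(\zeta)=\int e^{-\zeta y/\ell}dv(y)$ is bounded and analytic in the right half-plane. Hence
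\begin{equation}\label{eq:jensen}
\log|A_n(1)|\leq\int\log|A_n(\ii t)|\,dP(t),\qquad dP(t)=\frac{dt}{\pi(1+t^2)}.
\end{equation}
By (\ref{eq:vlim}), the rescaled $v$ converges in $H^{-1}(\mathbb R)$ to the distribution whose Laplace transform is (\ref{eq:lap}). Consequently $A_n(1)\to e^{-\Gamma_\beta}$ and $\int|A_n(\ii t)|^2dP\to1$.

Now $|A_n(\ii t)|=|\hat v(t\eps/\ell)|$, with $\ell/\eps\to0$ and $\ell/\eps^2\to1/\beta$. By Proposition~\ref{prop:pass}(a), (\ref{eq:gain}) and Proposition~\ref{prop:U}(d), the range $|t|\leq b\ell/\eps$ contributes to (\ref{eq:jensen}) at most
\[
\frac1{\pi\beta}\Big(\int_{-b}^bU-\delta|I_0|\Big)+o(1)=-\Gamma_\beta-\frac{\delta|I_0|}{\pi\beta}+o(1).
\]
The remaining range has $P$-measure $1-o(1)$. It contributes at most $o(1)$, since $\log|A_n|\leq(|A_n|^2-1)/2$. The left side of (\ref{eq:jensen}) tends to $-\Gamma_\beta$, so we again have a contradiction. \qed

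{\it Proof of Theorem~\ref{thm:order}:} Put $t=\beta/\gamma$. Let $\vartheta(t)=t(1-\log t)$ for $t\leq1$, and $\vartheta(t)=1$ for $t\geq1$. Since $0\leq\omega U'(\omega)\leq\beta$ and $U(b)=0$, Proposition~\ref{prop:U}(b) gives
\[
\beta\min\{0,\log(\omega/b)\}\leq U(\omega)\leq\beta\min(0,\log\omega).
\]
As $\vartheta$ is nondecreasing and $b>1$, it follows that
\begin{equation}\label{eq:sand}
\gamma\vartheta(t)\leq\cE\leq b\gamma\vartheta(t/b)\leq b\gamma\vartheta(t)\leq b\gamma .
\end{equation}
Since $\Omega_\beta\geq b$, we get $\cR_x\geq1/(2\pi\gamma)$. Since $\Gamma_\beta\geq b\sE/\pi\geq b/\pi$, we get $\gamma\cR_0=\gamma\nu\Gamma_\beta/(2\cE)\geq\nu/(2\pi)$. This settles the case $\nu_0=\infty$.

Let $\nu_0<\infty$. Then $\pi/(4\sK)=\beta/b\leq2\nu\gamma\to0$, so $\kappa\to1$. Hence $\beta\to0$, $b\to1$ and $\Gamma_\beta\to2/\pi$. The function $\Omega_\beta$ exceeds $1$, increases with $|x-1/2|$, and has integral tending to $1$. So $\Omega_\beta(x)\to1$. By (\ref{eq:sand}),
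\[
\nu\sim\frac{t}{2\vartheta(t)},\qquad 2\pi\gamma\cR_x\sim\frac1{\vartheta(t)},\qquad 2\pi\gamma\cR_0\sim\frac{t}{\vartheta(t)^2}.
\]
The same relations hold whenever $t$ is kept fixed, since then $\beta\to0$. The map $t\mapsto t/\{2\vartheta(t)\}$ is an increasing bijection of $(0,\infty)$, and it carries $1/\vartheta$ into $\Theta$. This proves the claims for $0<\nu_0<\infty$. If $\nu_0=0$, then $t\to0$ and $t/\vartheta(t)^2\to\infty$. Finally, $2\nu\Theta(\nu)$ has its only minimum at $\nu=1/4$, with value $e/4$. \qed

\section{An Example}
For $\beta\geq e/4$ all the constants are elementary:
\[
\Omega_\beta(x)=\frac{\beta}{\sqrt{x(1-x)}},\qquad\Gamma_\beta=\beta,\qquad\cE_\gamma(\beta)=\beta\,{\rm arcsinh}(2\gamma).
\]
For a uniform design the variance is then asymptotic to $\sigma^2m/\{\pi n\sqrt{x(1-x)}\}$ in the interior and to $\sigma^2m^2/n$ at an endpoint. These are the variances of polynomial regression of degree $m-1$, and $\lambda$ has dropped out. Already at $\beta=e/4$ the fixed-order variance formula is too small by a factor of $1.36$ at $x=0.5$ and $2.27$ at $x=0.1$.

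In this range $\cR_0=\{2\,{\rm arcsinh}(2\gamma)\}^{-2}\sim1/(16\gamma^2)$ as $\gamma\to0$, whereas the best $\beta$ gives $e/(8\pi\gamma)$. So for a narrow strip the best P-spline at an endpoint has $\beta<e/4$, and its gain over the polynomial range is unbounded as $\gamma\to0$.

\section{Discussion}
Raising the order of the penalty widens the region that feels the boundary. When $mh$ has a positive limit, this region is the whole interval: the variance is inflated everywhere, and the maximal bias has the same exponent everywhere. At an endpoint the variance is of order $m/(nh)$. This is the cost that eventually outweighs the reduction in bias. As with a fixed order, the degree and the number of knots do not enter the limits once there are enough knots.

Our optimization is over sequences with $0<\beta<\infty$ and $h$ of order $1/\log n$. The constants (\ref{eq:risk}) hold for every $\gamma$, while the values $\frac14$ and $\frac12$ arise when $n\to\infty$ first and $\gamma\to0$ afterwards. We have not obtained error rates for the limits, nor studied data-driven choices of $m$ and $\lambda$.

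\section{Some Lemmas}
\begin{lem}\label{lem:ell}
The function $T$ increases strictly from $4/e$ to $\infty$. Moreover $\alpha\leq a$, and
\[
\int_0^aq=0,\qquad\int_a^bq=2\beta,\qquad\int_a^bq(t)\log t\,dt=2\beta\log\{\beta T(\kappa)\}.
\]
\end{lem}
{\it Proof of Lemma~\ref{lem:ell}:} We use the inequality $\sE>\kappa'^2\sK$ for $\kappa>0$, which gives $\alpha\leq a$, and Legendre's relation $\sE'=\pi/(2\sK)+\sK'(1-\sE/\sK)$. Put $\mathsf A=(1+\kappa^2)\sK'-2\sE'$. The standard derivative formulas give $d\sK/d\kappa=(\sE-\kappa'^2\sK)/(\kappa\kappa'^2)$ and $d\mathsf A/d\kappa=(\kappa^2\sK'-\sE')/\kappa$. Eliminating $\sE'$, we find
\[
\frac{d\log T}{d\kappa}=\frac{2\sE\sK'(\sE-\kappa'^2\sK)}{\pi\kappa\kappa'^2\sK}>0 .
\]
The limit $4/e$ follows from $\sK'=\log(4/\kappa)+o(1)$ and $\sE'\to1$. The limit $\infty$ follows from $\sK\to\infty$ and $\mathsf A>0$; the latter is seen from the last display below.

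For $\kappa=0$ the integrals are elementary, with $\int_0^bq\log t\,dt=b\log(2b/e)$. For $\kappa>0$ write $|r|=|(t^2-a^2)(t^2-b^2)|^{1/2}$. The integrals of $1/|r|$ and $t^2/|r|$ are $\sK/b$ and $b(\sK-\sE)$ over $(0,a)$, and $\sK'/b$ and $b\sE'$ over $(a,b)$. With Legendre's relation this gives the first two formulas.

The substitution $t\mapsto ab/t$ preserves $dt/|r|$ on $(a,b)$ and changes the sign of $l(t)=\log(t/\sqrt{ab})$. Also $(|r|/t)'=(a^2b^2t^{-2}-t^2)/|r|$. Two integrations by parts give
\[
\int_a^bq\,l\,dt=\frac12\int_a^b\frac{t^2-a^2b^2t^{-2}}{|r|}\,l\,dt=\frac12\int_a^b\frac{|r|}{t^2}\,dt=\frac12\int_a^b\frac{a^2+b^2-2t^2}{|r|}\,dt=\frac{b\mathsf A}2 .
\]
Adding $2\beta\log\sqrt{ab}$ gives the third formula. \qed

\begin{lem}\label{lem:markov}
Let $m\geq4$ and $mh\leq\bar\beta$, where $\bar\beta\geq1$ is fixed. Put $d(x)=\min(x,1-x)$ and
\[
\rho(x)=h^{-1}\min\left[m,\ 1+\{mh/d(x)\}^{1/2}\right].
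\]
Uniformly over $\|u\|_\cH\leq1$:
\begin{enumerate}
\item[(a)] $|u^{(i)}(x)|\leq C\rho(x)^{i+1/2}$ for $i=0,1$. Hence $|\partial_y^iG(x,y)|\leq C\rho(x)^{1/2}\rho(y)^{i+1/2}$.
\item[(b)] $\|u'\|\leq Cm/h$.
\item[(c)] On $[0,mh/\bar\beta]$, $u$ is uniformly within $o\{(m/h)^{1/2}\}$ of a polynomial of degree at most $4m$.
\end{enumerate}
\end{lem}
{\it Proof of Lemma~\ref{lem:markov}:} First let $mh=\bar\beta$. Expand $u=\sum u_jP_j$ in the orthonormal Legendre polynomials of $[0,1]$. Orthogonality of their $m$th derivatives gives
\[
\sum_{j\geq m}\frac{(j+m)!}{(j-m)!}u_j^2=\int_0^1\{x(1-x)\}^m(u^{(m)})^2dx\leq4^{-m}\|u^{(m)}\|^2 .
\]
For $j\geq2m$ the factorial ratio is at least $(j/2)^{2m}$. Hence $\sum_j\max\{1,j/(2m)\}^{2m}u_j^2\leq1$. By Theorem 7.32.2 of Szeg\H o (1975),
\[
|P_j^{(i)}(x)|^2\leq Cj^{2i}\min\{j,d(x)^{-1/2}\}^{2i+1},\qquad j\geq1,\quad i=0,1.
\]
The Cauchy--Schwarz inequality yields $|u^{(i)}(x)|^2\leq C[m\min\{m,d(x)^{-1/2}\}]^{2i+1}$. This is (a), and integrating it gives (b). The squared supremum of $\sum_{j>4m}u_jP_j$ is at most $\sum_{j>4m}(2j+1)(2m/j)^{2m}=o(1)$, which gives (c).

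In general, rescale this case to subintervals of length $L=mh/\bar\beta$. For (a), use one in which $x$ is at distance $\min\{d(x),L/2\}$ from the nearer end. For (b), cover $[0,1]$ by such intervals with overlap at most two. For (c), use $[0,L]$. \qed

Part (a) of the next lemma is an identity of Rellich type. Part (b) is of the Sobolev--Krein type known for resolvents of convolution operators.

\begin{lem}\label{lem:exact}
For all $m\geq2$ and $h>0$:
\begin{enumerate}
\item[(a)] $G(0,0)=2m\int_0^1G(x,x)\,dx-m^2$.
\item[(b)] $(\partial_x+\partial_y)G(x,y)=G_1(x)G_1(y)-G_0(x)G_0(y)$ on $(0,1)^2$.
\end{enumerate}
\end{lem}
{\it Proof of Lemma~\ref{lem:exact}:} We have $G(x,y)=\sum_j\phi_j(x)\phi_j(y)/(1+h^{2m}\Lambda_j)$, where the $\phi_j$ are orthonormal and $\int\phi_j^{(m)}u^{(m)}=\Lambda_j\int\phi_ju$ for all $u\in\cH$. The $\phi_j$ are smooth and satisfy the natural boundary conditions, which include $\phi_j^{(m)}(1)=0$. Taking $u=x\phi_j'$ gives
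\[
(m-\tfrac12)\Lambda_j=\tfrac12\Lambda_j\{\phi_j(1)^2-1\}.
\]
So $\phi_j(1)^2=2m$ if $\Lambda_j>0$. For the eigenvalue $0$ take $P_0,\dots,P_{m-1}$, whose squares sum to $m^2$ at $1$. Since $G(0,0)=G(1,1)$, part (a) follows.

For $0<x<1$, the function $G_x$ lies in $H^{2m-1}$ and satisfies the natural boundary conditions. So $G_x'\in\cH$, and the left side of (b) equals
\[
\langle G_y',G_x\rangle_\cH+\langle G_x',G_y\rangle_\cH=\left[G_xG_y+h^{2m}G_x^{(m)}G_y^{(m)}\right]_0^1=\left[G_xG_y\right]_0^1 .
\]
This proves (b). \qed

\begin{lem}\label{lem:Q}
For $u\in\cH$, $\cP(Qu)\leq h^{2m}\|u^{(m)}\|^2$. Uniformly in $u,w\in H^1[0,1]$,
\[
\|Qu-u\|_{F_n}=o(\|u\|_*),\qquad\int uw\,d(F_n-F)=o(\|u\|_*\|w\|_*).
\]
\end{lem}
{\it Proof of Lemma~\ref{lem:Q}:} We have $\Delta^mu(k/c)=c^{-m}\int u^{(m)}N_k$, where the $N_k$ are B-splines normalized to be probability densities, and $\sum_kN_k\leq c$. Jensen's inequality and $\lambda/K=K^{2m-1}h^{2m}$ give the first claim.

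On the support of $B_k$ we have $|y-k/c|\leq(p+1)/K$. Hence
\[
|Qu(y)-u(y)|^2\leq CK^{-1}\int_{|t-y|\leq(p+1)/K}|u'(t)|^2dt,
\]
and so $\|Qu-u\|_{F_n}^2\leq CK^{-1}(K^{-1}+D_n)\|u'\|^2$. Integration by parts bounds the last integral in the lemma by $D_n\int|(uw)'|$. Condition 2 completes the proof. \qed

\begin{lem}\label{lem:lift}
Every spline can be written as $S=Qu+S_0$ with $u\in\cH$ and, uniformly in $S$,
\[
h^{2m}\|u^{(m)}\|^2\leq C\cP(S),\qquad\|S_0\|_{F_n}^2+h\sup S_0^2=o\{\cP(S)\}.
\]
\end{lem}
{\it Proof of Lemma~\ref{lem:lift}:} Let $d_k=\Delta^m\theta_k$ for $m<k\leq c$, and $d_k=0$ otherwise. Write $d_k=\int_{-\pi}^\pi D(t)e^{\ii kt}dt$. We split the frequencies at $t_0=m^{-1/2}$, putting
\[
\theta_{0,k}=\int_{t_0<|t|\leq\pi}\frac{D(t)e^{\ii kt}}{(1-e^{-\ii t})^m}\,dt,\qquad u^{(m)}(y)=\int_{|t|\leq t_0}D(t)\left(\frac{\ii ct}{1-e^{-\ii t}}\right)^me^{\ii cty}\,dt .
\]
The sequence $\theta_k-\theta_{0,k}-u(k/c)$, $1\leq k\leq c$, has vanishing $m$th differences. We can therefore make it zero by adding to $u$ a polynomial of degree less than $m$. Let $S_0=\sum_k\theta_{0,k}B_k$.

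For $|t|\leq t_0$ we have $|t/(1-e^{-\ii t})|^{2m}\leq C$. Also $(c/K)^{2m}\to1$. By Plancherel's theorem,
\[
h^{2m}\|u^{(m)}\|^2\leq Ch^{2m}c^{2m-1}\sum_kd_k^2\leq C\cP(S).
\]
For $t_0<|t|\leq\pi$ we have $|1-e^{-\ii t}|\geq t_0/2$. Since $Kh/m\to\infty$,
\[
h\sum_k\theta_{0,k}^2\leq h(4m)^m\sum_kd_k^2=Kh\left\{\frac{4m}{(Kh)^2}\right\}^m\cP(S)=o\{\cP(S)\}.
\]
It remains to note that $S_0^2\leq\sum_k\theta_{0,k}^2B_k$ and $\int B_k\,dF_n\leq C(K^{-1}+D_n)\leq Ch$. \qed

\section*{References}
\begin{description}
\item[] \textsc{B\"ottcher, A.} and \textsc{Widom, H.} (2004), ``From Toeplitz eigenvalues through Green's kernels to higher-order Wirtinger--Sobolev inequalities,'' arXiv:math/0412269.
\item[] \textsc{Buoso, D.} and \textsc{Freitas, P.} (2025), ``Sharp inequalities and asymptotics for polyharmonic eigenvalues,'' arXiv:2506.12791.
\item[] \textsc{Douglas, M.R.} and \textsc{Kazakov, V.A.} (1993), ``Large $N$ phase transition in continuum QCD$_2$,'' \textit{Phys. Lett. B}, 319, 219--230.
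\item[] \textsc{Eilers, P.H.C.} and \textsc{Marx, B.D.} (1996), ``Flexible smoothing with B-splines and penalties,'' \textit{Statist. Sci.}, 11, 89--121.
\item[] \textsc{Golubev, Y.K., Levit, B.Y.} and \textsc{Tsybakov, A.B.} (1996), ``Asymptotically efficient estimation of analytic functions in Gaussian noise,'' \textit{Bernoulli}, 2, 167--181.
\item[] \textsc{H\"ormander, L.} (1990), \textit{An Introduction to Complex Analysis in Several Variables}, 3rd ed., Amsterdam: North-Holland.
\item[] \textsc{Li, Y.} and \textsc{Ruppert, D.} (2008), ``On the asymptotics of penalized splines,'' \textit{Biometrika}, 95, 415--436.
\item[] \textsc{Lin, Y.} and \textsc{Brown, L.D.} (2004), ``Statistical properties of the method of regularization with periodic Gaussian reproducing kernel,'' \textit{Ann. Statist.}, 32, 1723--1743.
\item[] \textsc{Lubinsky, D.S.} (2009), ``A new approach to universality limits involving orthogonal polynomials,'' \textit{Ann. Math.}, 170, 915--939.
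\item[] \textsc{Martinez, A.} (2002), \textit{An Introduction to Semiclassical and Microlocal Analysis}, New York: Springer.
\item[] \textsc{Rice, J.} and \textsc{Rosenblatt, M.} (1983), ``Smoothing splines: regression, derivatives and deconvolution,'' \textit{Ann. Statist.}, 11, 141--156.
\item[] \textsc{Saff, E.B.} and \textsc{Totik, V.} (1997), \textit{Logarithmic Potentials with External Fields}, Berlin: Springer.
\item[] \textsc{Schwarz, K.} and \textsc{Krivobokova, T.} (2016), ``A unified framework for spline estimators,'' \textit{Biometrika}, 103, 121--131.
\item[] \textsc{Silverman, B.W.} (1984), ``Spline smoothing: the equivalent variable kernel method,'' \textit{Ann. Statist.}, 12, 898--916.
\item[] \textsc{Szeg\H o, G.} (1975), \textit{Orthogonal Polynomials}, 4th ed., Providence: American Mathematical Society.
\item[] \textsc{Tracy, C.A.} and \textsc{Widom, H.} (1994), ``Level spacing distributions and the Bessel kernel,'' \textit{Comm. Math. Phys.}, 161, 289--309.
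\item[] \textsc{Wang, X., Shen, J.} and \textsc{Ruppert, D.} (2011), ``On the asymptotics of penalized spline smoothing,'' \textit{Electron. J. Stat.}, 5, 1--17.
\item[] \textsc{Widom, H.} (1964), ``Asymptotic behavior of the eigenvalues of certain integral equations. II,'' \textit{Arch. Rational Mech. Anal.}, 17, 215--229.
\item[] \textsc{Xiao, L.} (2019), ``Asymptotic theory of penalized splines,'' \textit{Electron. J. Stat.}, 13, 747--794.
\item[] \textsc{Xiao, L., Li, Y., Apanasovich, T.V.} and \textsc{Ruppert, D.} (2012), ``Local asymptotics of P-splines,'' arXiv:1201.0708.
\item[] \textsc{Zhu, Y.} (2021), ``Phase transitions in nonparametric regressions,'' arXiv:2112.03626.
\end{description}
\end{document}
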